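# A Short Lyapunov Analysis of Constrained Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many allocation problems are bandit problems in which each action spends a random part of a budget $B$ and incurs a random penalty whose average must stay below a threshold. For $K$ arms, the main theorem of Cayci, Zheng and Eryilmaz (2022) states that their algorithm LyOn has $O(\sqrt{KB\log B})$ regret and, for large $B$, no constraint violation. We give a short, self-contained proof, with explicit constants, for all values of the design parameters $V$ and $\delta$. The original argument rests on a maximal inequality for a virtual queue, whereas ours never bounds the queue. The printed statement needs small corrections, including a sign in the index, and we show by examples that they are unavoidable.

## 1 Introduction

Bandit algorithms often operate under two kinds of constraints at once. A transmitter, for example, must stop when its energy runs out, and must also keep the average number of late packets small. Cayci, Zheng and Eryilmaz (2022), henceforth CZE, designed LyOn for such problems. It records the excess penalty in a virtual queue, and pulls the arm with the best optimistic trade-off between reward and queue-weighted penalty.

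The algorithm is simple, but its analysis is long. With the usual quadratic Lyapunov function, every estimation error is multiplied by the current queue length. One must therefore control the maximum of the queue, whose drift is negative only when the estimates are accurate. We avoid this problem by changing the Lyapunov function used in the analysis.

### 1.1 Main Contributions

- *Regret without a queue bound:* We use a Lyapunov function that is quadratic up to a threshold and linear beyond it. Estimation errors are then multiplied by at most the threshold, however long the queue is.
- *Violation without queue stability:* We bound the cumulative penalty directly. This also covers the values of $\delta$ for which the queue is unstable.
- *Elementary tools:* All sums run to the random time at which the budget is exhausted. The only concentration result we import is Hoeffding's inequality. The complete proof is in Appendices A and B.

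### 1.2 Related Work

The proof of CZE is the only earlier proof of this theorem that we know. It uses Lorden's inequality, sensitivity analysis of linear-fractional programs, two reductions to a deterministic horizon, and a maximal inequality extending Hajek (1982). We need none of these. We keep the drift-plus-penalty method (Neely 2010), and CZE's observation that a long queue forces the choice of a low-penalty arm, which we reprove.

Liu et al. (2021) obtain zero violation in fixed-horizon linear bandits through exponential moments of the queue. Zhou and Ji (2022) discuss the difficulty of applying Hajek's lemma when the drift is negative only on a confidence event. Following Efroni, Mannor and Pirotta (2020), they give a short duality proof for an algorithm that projects its dual variable onto a bounded interval. LyOn has no such projection. Moreover, the duality argument leaves a square-root learning error in the violation bound, where the theorem of CZE allows only $K\log B$. Neely (2026) treats renewal systems with bounded virtual queues, but there the outcomes are seen before each decision.

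Our ingredients have precedents. The truncated quadratic is the function of Huber (1964), which also arises as the potential of dual averaging on an interval (Nesterov 2009). Subtracting accumulated learning errors from a process before applying a drift argument appears in Freund, Lykouris and Weng (2023, Lemma 4.7), who build on earlier work on dynamic matching. The exponential moment calculation is Hajek's. The linear programming benchmark (Badanidiyuru, Kleinberg and Slivkins 2013) and the counting of confidence failures (Auer, Cesa-Bianchi and Fischer 2002) are standard. Our contribution is to truncate the queue only in the analysis, and to combine these tools so that no queue bound is needed.

## 2 The Budgeted Bandit Problem with a Penalty Constraint

A pull of arm $k\in\{1,\dots,K\}$ returns a cost, a reward and a penalty $(X,R,Y)\in[0,1]^3$. The triple is drawn from an unknown distribution attached to $k$, independently of all other pulls. Write
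$$x_k=\mathbb E_k[X],\qquad r_k=\mathbb E_k[R]/x_k,\qquad y_k=\mathbb E_k[Y]/x_k .$$
In epoch $n$, a causal policy chooses an arm $I_n$ based on the history $\mathcal F_{n-1}$ and observes $(X_n,R_n,Y_n)$. Let $S_n=X_1+\dots+X_n$. The last epoch that counts is $N=\inf\{n:S_n>B\}$, although for convenience we let policies run forever.

**Definition 1 (Regret and Constraint Violation).** For a threshold $c>0$, let
$${\tt REW}=\sum_{n\le N}R_n,\qquad D=\frac1B\,\mathbb E\sum_{n\le N}Y_n-c,\qquad {\tt REG}={\tt OPT}-\mathbb E[{\tt REW}],$$
where ${\tt OPT}$ is the supremum of $\mathbb E[{\tt REW}]$ over causal policies with $D\le0$.

The assumptions are those of CZE. We write $\mu$ for their $\mu_{\min}$.

**Assumption 1 (Slater Arm).** Some arm $s$ has $\mathbb E_s[Y-cX]\le-\epsilon<0$.

**Assumption 2 (Moment Bounds).** Every arm has $x_k\ge\mu>0$, $r_k\le r_{\max}$ and $y_k\le y_{\max}$. Also, $\sigma^2:=\max_k\mathbb E_k[(Y-cX)^2]<1$.

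Put $\bar r=1+r_{\max}$ and $\bar y=1+y_{\max}$. From $\epsilon\le x_s(c-y_s)\le\sigma$ we get
$$\epsilon\le\sigma<1,\qquad y_s\le c-\epsilon,\qquad \epsilon\le c\le 2/\mu. \tag{1}$$

## 3 Outline of the Analysis and Main Results

**(i) Benchmark.** Wald's identity bounds ${\tt OPT}$ by the value of a linear program (Proposition 1).

**(ii) Good epochs.** In expectation, all but $O(K\log B)$ epochs have accurate estimates (Lemma 1). In such an epoch LyOn nearly minimizes the true drift-plus-penalty ratio. If the queue also exceeds a level $\ell=O(V)$, the chosen arm is strictly feasible (Lemma 2).

**(iii) Violation.** We deduct one unit from the cumulative excess penalty for each inaccurate epoch. The resulting walk stays below the queue and cannot drift upward above $\ell$. This gives $D\le O((K\log B+V)/B)-\Omega(\delta)$.

**(iv) Regret.** We cap the slope of the Lyapunov function at $\ell$. Below $\ell$ the usual calculation applies. Above $\ell$, the negative drift pays for any lost reward. This gives ${\tt REG}=O(\sqrt{KB\log B}+B/V+\delta B)$.

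## 4 The Stationary Benchmark

**Definition 2 (Optimal Reward Rate).** Let $r^*$ be the maximum of $\sum_kw_kr_k$ over probability vectors $w$ with $\sum_kw_ky_k\le c$, and let $w^*$ attain it.

Here $w_k$ is the share of the budget spent on arm $k$. The program is feasible by (1).

**Proposition 1 (Wald's Identity and the Benchmark).** Let $B\ge2$. Under any causal policy, $1+\mathbb E N\le 2B/\mu$, and
$$\mathbb E\sum_{n\le N}Z_n=\mathbb E\sum_{n\le N}\mathbb E[Z_n\mid\mathcal F_{n-1}] \tag{2}$$
whenever the $Z_n$ are nonnegative or uniformly bounded. Moreover, ${\tt OPT}\le r^*(B+1)$.

The proof is in Appendix A.

## 5 The LyOn Algorithm and Its Performance

**Definition 3 (Optimistic Rates).** In epoch $n$, put $t=n-1$. Let $T_j$ be the number of pulls of arm $j$ in the first $t$ epochs, and let $\hat X_j,\hat R_j,\hat Y_j$ be its sample means. Define
$$\hat r_j=\frac{\hat R_j}{\hat X_j},\qquad \hat y_j=\frac{\hat Y_j}{\hat X_j},\qquad \rho_j=\sqrt{\frac{2\alpha\log t}{T_j}},\qquad h_j=\frac{\rho_j}{\hat X_j},$$
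$$r_j^+=\hat r_j+h_j(1+\hat r_j),\qquad y_j^-=\hat y_j-h_j(1+\hat y_j).$$

**Algorithm (LyOn).** The parameters are $\alpha$, $V>0$ and $\delta\in[0,c)$. Set
$$L=\log\frac{2B}{\mu},\qquad \beta_0=\frac{32\alpha\bar y^2}{\mu^2\epsilon^2}.$$

1. In the *initial phase*, pull every arm $\lceil\beta_0L\rceil$ times, keeping the queue $Q_n$ at $0$.
2. In each later epoch, pull an arm minimizing $-Vr_j^++Q_ny_j^-$, and set
$$Q_{n+1}=\max\{0,\;Q_n+Y_n-(c-\delta)X_n\}.$$

Ties are broken arbitrarily. If some $\hat X_j$ is zero, any arm may be pulled.

**Remark 1 (Two Corrections).** The index displayed in CZE adds the term $Q_nh_j(1+\hat y_j)$ instead of subtracting it. This is a misprint: they describe the index as a lower confidence bound, and their proof subtracts this confidence term. They also leave $\alpha$ unspecified, although their concentration estimate needs it to be large enough. We take $\alpha\ge1$. Appendix C shows that the theorem fails with the printed sign, and also for very small $\alpha$.

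The theorem below contains a parameter $\theta\in(0,1]$ that the algorithm does not use. It serves only to obtain the threshold $r_{\max}v_0/\epsilon$ in the last assertion, and one may take $\theta=1$ on a first reading. Put
$$\gamma=\frac{\theta\epsilon}{12},\qquad \lambda=\frac{r_{\max}+8\gamma\bar r}{\epsilon-10\gamma}\le\frac{10\bar r}{\epsilon},\qquad \ell=\lambda V. \tag{3}$$

**Theorem 1 (Performance of LyOn).** Let Assumptions 1 and 2 hold, and let $\alpha\ge1$ and $B\ge2$. For all $V>0$, $\delta\in[0,c)$ and $\theta\in(0,1]$,
$${\tt REG}\le 250\,\frac{\bar r\bar y\sqrt{\alpha KBL}}{\mu\epsilon}+\frac{4\sigma^2B}{V\mu}+\frac{20\,\delta\bar rB}{\epsilon}, \tag{4}$$
$$D\le\frac{5K\beta_0L}{\theta^2B}+\frac{\lambda V}{B}-\min\{\delta,\gamma\}. \tag{5}$$
In particular, let $V=v_0\sqrt{B\log B}$ and $\delta=\delta_0\sqrt{\log B/B}$, for any fixed $v_0>0$ and $\delta_0>r_{\max}v_0/\epsilon$. Then for all sufficiently large $B$,
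$${\tt REG}=O\big(\sqrt{KB\log B}\big),\qquad D\le-1/\sqrt B. \tag{6}$$

The proof is in Appendix B.

**Remark 2 (Comparison with the Original Statement).** Besides (6), Theorem 1 of CZE asserts
$${\tt REG}=O\Big(\frac{r_{\max}\sqrt{KB\log B}}{\mu^2}+\frac{y_{\max}^2K\log B}{\epsilon^2\mu^2}+\frac{\sigma^2+y_{\max}+\delta\log B}{V\mu^2}B+\frac{\delta r_{\max}B}{\epsilon\mu^2}\Big), \tag{7}$$
$$D=O\Big(\frac{y_{\max}^2K\log B}{\epsilon^2\mu^2B}+\frac{Vr_{\max}}{B\mu\epsilon}-\frac\delta\mu\Big). \tag{8}$$
As in their Section 3, these are rates in $K,B,V,\delta$. Each term carries a positive constant that may depend on the other parameters. They follow from (4) and (5) with $\theta=1$, because $\min\{\delta,\epsilon/12\}\ge\delta\epsilon/(12c)$.

The displayed parameter dependence can also be compared. Fix $\alpha$, treat $\bar r,\bar y,L$ as $r_{\max},y_{\max},\log B$, as CZE do, and take $y_{\max}\le1/\mu$, which is always valid. Then each term of (4) and (5) is at most a constant times its counterpart, with two exceptions. Our first regret term has a factor $1/\epsilon$, and our negative term is $-\min\{\delta,\epsilon/12\}$. Appendix C shows that in neither place can any algorithm achieve (7) and (8) with universal constants.

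## 6 Conclusion

The guarantees of LyOn follow from one inequality about a single epoch and two short drift calculations. The maximal inequality in the original analysis was needed because the quadratic Lyapunov function has unbounded slope. Capping the slope gives the analysis the benefit of a projected dual variable without adding a projection to the algorithm.

## Appendix A: Proof of Proposition 1

Since $\{n\le N\}\in\mathcal F_{n-1}$, identity (2) holds term by term for nonnegative $Z_n$. Taking $Z_n=X_n$ gives $\mu\,\mathbb EN\le B+1$. Hence $1+\mathbb EN\le2B/\mu$, and (2) extends to bounded $Z_n$.

Consider a policy with $D\le0$, and let $b_k$ be the expected cost it spends on arm $k$. Then $b=\sum_kb_k$ lies in $[B,B+1]$. By (2), its expected penalty is $\sum_kb_ky_k\le cB\le cb$, so $(b_k/b)_k$ is feasible in Definition 2. Its expected reward is therefore $\sum_kb_kr_k\le r^*b\le r^*(B+1)$. ∎

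## Appendix B: Performance Bounds for LyOn

### B.1 Preliminary Results

Call epoch $n=t+1$ *good* if the following three conditions hold, and *bad* otherwise.

- (a) The chosen arm has $T_{I_n}\ge\beta_0L/\theta^2$.
- (b) $t\le2B/\mu$.
- (c) For every arm $j$ pulled so far, $\hat X_j,\hat R_j,\hat Y_j$ are within $\frac34\rho_j$ of the true means.

Whether epoch $n$ is good is determined by $\mathcal F_{n-1}$. Condition (a) fails throughout the initial phase. When $\theta=1$, it fails nowhere else.

**Lemma 1 (Few Bad Epochs).** Condition (a) fails at most $2K\beta_0L/\theta^2$ times. The expected number of epochs $n\le N$ in which (b) or (c) fails is at most $40K/\mu$.

*Proof.* Each arm violates (a) at most $\lceil\beta_0L/\theta^2\rceil$ times.

For (b), the inequality $e^{-u}\le1-0.6u$ on $[0,1]$ gives $\mathbb E e^{-S_t}\le e^{-0.6\mu t}$. So for $t>2B/\mu$,
$$\mathbb P(t+1\le N)=\mathbb P(S_t\le B)\le e^{B-0.6\mu t}\le e^{-\mu t/10}.$$
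These probabilities sum to at most $10/\mu$.

For (c), we use Hoeffding's inequality (1963): the average of $i$ i.i.d. variables in $[0,1]$ deviates from its mean by more than $u$ with probability at most $2e^{-2iu^2}$. Take a union bound over the arms, the three means and the possible sample sizes $i\le t$. Then (c) fails with probability at most $6Kt^{1-9\alpha/4}\le6Kt^{-5/4}$. The sum over $t\ge1$ is at most $30K$. ∎

**Lemma 2 (One Good Epoch).** In a good epoch $n$, the chosen arm $k=I_n$ satisfies
$$x_k\big[V(r^*-r_k)+Q_n(y_k-c)\big]\le3\rho_k(V\bar r+Q_n\bar y), \tag{9}$$
$$y_k\le c-2\gamma\qquad\text{if }Q_n\ge\ell. \tag{10}$$

*Proof.* The initial phase is over and $\log t\le L$, so every arm has $\rho_j\le\mu\epsilon/(4\bar y)\le x_j/4$. By (c), $\hat X_j\ge\frac34x_j$. For the chosen arm, (a) improves the bound on $\rho_k$ by a factor $\theta$. Thus
$$h_j\le\frac{4\rho_j}{3x_j}\le\frac13\quad\text{for all }j,\qquad h_k\bar y\le4\gamma. \tag{11}$$

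Condition (c) gives $|\hat R_j-r_j\hat X_j|\le\frac34\rho_j(1+r_j)$. Equivalently, $1+\hat r_j=(1+r_j)(1+u)$ for some $|u|\le\frac34h_j$, and likewise for $\hat y_j$. Now $1+r_j^+=(1+h_j)(1+\hat r_j)$ and $1+y_j^-=(1-h_j)(1+\hat y_j)$. For $h\le\frac13$ and $|u|\le\frac34h$,
$$1\le(1+h)(1+u)\le1+2h,\qquad 1-2h\le(1-h)(1+u)\le1 .$$
Hence $r_j\le r_j^+\le r_j+2h_j\bar r$ and $y_j-2h_j\bar y\le y_j^-\le y_j$. Since $k$ minimizes the index,
$$V(r_j-r_k)+Q_n(y_k-y_j)\le2h_k(V\bar r+Q_n\bar y)\qquad\text{for every arm }j. \tag{12}$$

To get (9), average (12) with weights $w_j^*$ and use $2h_kx_k\le3\rho_k$.

To get (10), take $j=s$ in (12). By (1), (11) and (3),
$$Q_n(y_k-c+\epsilon-8\gamma)\le V(r_{\max}+8\gamma\bar r)=\ell(\epsilon-10\gamma).$$
If $Q_n\ge\ell$, dividing by $Q_n$ gives $y_k-c+\epsilon-8\gamma\le\epsilon-10\gamma$. ∎

### B.2 Proof of Theorem 1

**(Bounding the constraint violation.)** Let $\delta'=\min\{\delta,\gamma\}$ and $\zeta_n=Y_n-(c-\delta')X_n\le1$. Define
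$$W_n=\sum_{i<n}\big(\zeta_i-\mathbb I\{i\text{ is bad}\}\big).$$
The walk $W$ cannot increase in a bad epoch, and in particular not during the initial phase. After that phase, $Q_{n+1}-Q_n\ge\zeta_n$. Hence $W_n\le Q_n$ for all $n$.

With $\eta=\mu\gamma/2$, we claim that
$$\mathbb E\big[e^{\eta W_{n+1}}-e^{\eta W_n}\mid\mathcal F_{n-1}\big]\le e^{\eta(\ell+1)}. \tag{13}$$
This is immediate if epoch $n$ is bad or $W_n<\ell$. Otherwise the epoch is good and $Q_n\ge\ell$. By (10), $\zeta_n$ then has conditional mean at most $-\mu\gamma$. Its conditional second moment is at most $(\sigma+\gamma)^2\le2$. Since $e^z\le1+z+z^2$ for $z\le1$,
$$\mathbb E[e^{\eta\zeta_n}\mid\mathcal F_{n-1}]\le1-\eta\mu\gamma+2\eta^2=1,$$
which proves (13).

Sum (13) over $n\le\min\{N,m\}$ and let $m\to\infty$. Fatou's lemma and Proposition 1 give
$$\mathbb E e^{\eta W_{N+1}}\le(1+\mathbb EN)\,e^{\eta(\ell+1)}\le e^{L+\eta(\ell+1)}.$$
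By Jensen's inequality, $\mathbb EW_{N+1}\le\ell+1+L/\eta$.

Let $M$ be the number of bad epochs $n\le N$. Then $\sum_{n\le N}Y_n=W_{N+1}+M+(c-\delta')S_N$ and $S_N\le B+1$, so
$$BD\le\ell-\delta'B+\big(1+c+L/\eta+\mathbb EM\big).$$
By (1), Lemma 1 and $\beta_0\ge32/(\mu\epsilon)$, the bracket is at most $5K\beta_0L/\theta^2$. This proves (5).

**(Bounding the regret.)** Take $\theta=1$, so that $\epsilon-10\gamma=2\gamma$ and hence $2\gamma\lambda\ge r_{\max}$. If $\delta>\sigma$, then $\delta>\epsilon$, and (4) follows from ${\tt REG}\le r_{\max}(B+1)$. So assume $\delta\le\sigma$. Then $\xi_n=Y_n-(c-\delta)X_n$ has conditional second moment at most $4\sigma^2$.

Define
$$\Phi(q)=\int_0^q\min\{\max\{u,0\},\ell\}\,du,\qquad q_n=\Phi'(Q_n)=\min\{Q_n,\ell\}.$$
The function $\Phi$ is nonnegative, vanishes on $(-\infty,0]$, and has a 1-Lipschitz derivative. Therefore
$$\Phi(Q_{n+1})-\Phi(Q_n)\le q_n\xi_n+\tfrac12\xi_n^2.$$
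This also holds in the initial phase, where $q_n$ and the left side are zero. Summing over $n\le N$ and applying (2),
$$0\le\mathbb E\sum_{n\le N}q_nx_{I_n}(y_{I_n}-c)+\delta\ell(B+1)+2\sigma^2\,\mathbb EN. \tag{14}$$

By Proposition 1 and $S_N>B$, we have ${\tt REG}\le r_{\max}+\mathbb E\sum_{n\le N}x_{I_n}(r^*-r_{I_n})$. Adding (14) divided by $V$ gives
$${\tt REG}\le r_{\max}+\mathbb E\sum_{n\le N}g_n+2\delta\lambda B+\frac{4\sigma^2B}{V\mu}, \tag{15}$$
where
$$g_n=x_{I_n}\Big[r^*-r_{I_n}+\frac{q_n}{V}(y_{I_n}-c)\Big].$$
Put $A=\bar r\bar y\sqrt{\alpha KBL}/(\mu\epsilon)$. We split the sum of the $g_n$ into three parts.

*Good epochs.* If $Q_n\ge\ell$, then (10) gives $g_n\le x_{I_n}(r_{\max}-2\gamma\lambda)\le0$. If $Q_n<\ell$, then $q_n=Q_n$, and (9) gives
$$g_n\le3\rho_{I_n}(\bar r+\lambda\bar y)\le33\,\bar r\bar y\,\rho_{I_n}/\epsilon.$$
If arm $k$ is pulled $N_k$ times up to epoch $N$, then by Cauchy–Schwarz,
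$$\sum_{n\le N\text{ good}}\rho_{I_n}\le\sum_k\sum_{i=1}^{N_k}\sqrt{2\alpha L/i}\le2\sqrt{2\alpha LKN}.$$
By Jensen's inequality, the expectation is at most $4\sqrt{\alpha KBL/\mu}$. These epochs contribute at most $132A$.

*The initial phase.* Here $g_n\le r_{\max}x_{I_n}$. The expected sum of $x_{I_n}$ over these epochs is at most $\min\{2K\beta_0L,\,2B\}\le2\sqrt{K\beta_0LB}$. They contribute at most $12A$.

*Other bad epochs.* Here $g_n\le r_{\max}+\lambda\le11\bar r/\epsilon$, because $x_ky_k\le1$. By Lemma 1 and Proposition 1, their expected number is at most $\min\{40K,2B\}/\mu\le9\sqrt{KB}/\mu$. They contribute at most $99A$.

Since $r_{\max}\le A$, substituting in (15) proves (4).

**(Choosing the parameters.)** The regret bound in (6) follows by substitution in (4). As $\theta\to0$, we have $\lambda\to r_{\max}/\epsilon$, so we can fix $\theta$ with $\lambda v_0<\delta_0$. For large $B$ we have $\delta\le\gamma$, and (5) gives
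$$D\le O\Big(\frac{K\log B}{B}\Big)-(\delta_0-\lambda v_0)\sqrt{\frac{\log B}{B}}\le-\frac1{\sqrt B}.\qquad∎$$

## Appendix C: Necessity of the Corrections

These examples justify Remarks 1 and 2, and are not used in the proof. In all of them $X\equiv1$, $\mu=r_{\max}=y_{\max}=1$, and $B$ is a large integer.

**The sign of the index.** Let $\alpha=1$, $c=\epsilon=1/100$ and $\Delta=c/100$, and choose $V,\delta$ as for (6). Arms 1, 2 and 3 have deterministic outcomes $(R,Y)=(0,0)$, $(1,2c)$ and $(\frac12+\Delta,c)$. With $u=Q_n/V$, the printed index divided by $V$ is
$$G_j=-r_j+uy_j+\rho_jb_j,\qquad b_j=u(1+y_j)-(1+r_j).$$

After the initial phase $\rho_j\le c/8$, so arm 2 is chosen whenever $u\le3$. It is therefore pulled at least $3V\ge\sqrt B$ times before $u$ can exceed 3. From then on, until arm 3 is pulled again, $\rho_3\ge c/12$, $\rho_1\le\rho_3$ and $\rho_2\le\rho_3/2$. For $u>3$ we have $b_1,b_2\ge1$, and so
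$$G_3-\frac{G_1+G_2}{2}=\frac{(\rho_3-\rho_1)b_1+(\rho_3-\rho_2)b_2}{2}-\Delta(1+\rho_3)\ge\frac{c}{48}-2\Delta>0.$$
Thus arm 3 is never pulled after the initial phase.

The other two arms have $R=Y/(2c)$, so $D\le0$ forces $\mathbb E[{\tt REW}]\le B/2+O(\log B)$. Pulling arm 3 exactly $B$ times and arm 1 once shows that ${\tt OPT}\ge(\frac12+\Delta)B$. Hence (6) fails.

**Small $\alpha$.** Let $Y\equiv0$ and $c=\epsilon=\frac12$, so that the queue stays at zero. Arm 1 has Bernoulli$(\frac12)$ rewards, and arm 2 always pays $\frac14$. Each is initially pulled $m=\lceil512\alpha\log(2B)\rceil$ times. With probability $2^{-m}$, arm 1 pays nothing in these pulls. Then $r_1^+\le\frac1{16}$ until the end, and arm 1 is never pulled again. So ${\tt REG}\ge2^{-m}(B-m)/4$, which is $\Omega(B^{0.6})$ for $\alpha=10^{-3}$.

**The constant on $-\delta/\mu$.** Let $c=\frac12$, and let every arm have $Y\equiv c-\epsilon$. Every policy then has $D\ge-\epsilon$. For $\delta=\frac14$, $V=1$ and $B\to\infty$, the positive terms of (8) vanish. So the constant on its negative term must tend to zero with $\epsilon$.

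**The dependence of the leading regret term on $\epsilon$.** We adapt the lower bound of Auer, Cesa-Bianchi, Freund and Schapire (2002). Fix $J=K-1\ge8$ and put
$$n=B+1,\qquad \epsilon=B^{-1/8},\qquad c=\tfrac12-\epsilon,\qquad \Delta=\tfrac1{12}\sqrt{J/n}.$$
One arm has $(R,Y)\equiv(0,c-\epsilon)$. The other $J$ arms have $R\equiv1$ and Bernoulli$(\frac12)$ penalties.

Any given policy pulls one of these $J$ arms, say $i$, at most $n/J$ times in expectation. Lower that arm's mean penalty by $\Delta$. The relative entropy of the old law of the history with respect to the new one is at most $4\Delta^2n/J=1/36$. By Pinsker's inequality, ${\rm TV}\le\sqrt{{\rm KL}/2}<1/8$. So in the new instance, the number $N_i$ of pulls of arm $i$ has $\mathbb EN_i\le n/4$.

In that instance, the expected total penalty is
$$cB+BD=n(c-\epsilon)+2\epsilon\,\mathbb E[{\tt REW}]-\Delta\,\mathbb EN_i .$$
It is feasible to pull arm $i$ exactly $\lfloor(\epsilon n-c)/(2\epsilon-\Delta)\rfloor$ times and the zero-reward arm otherwise. This gives $2\epsilon\,{\tt OPT}\ge\epsilon n+\Delta n/2-2$. Combining the two relations,
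$$2\epsilon\,{\tt REG}+BD\ge\frac{\sqrt{Jn}}{48}-2.$$
If (7) and (8) held with universal constants, then $\delta=0$ and $V=\epsilon\sqrt B$ would bound the left side by $(C+o(1))\sqrt B$ as $B\to\infty$, with $C$ independent of $K$. This is a contradiction for large $K$.
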